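\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\w}{\mathbf w}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\large\bf THE NEED FOR RANDOMIZED STOPPING IN OPTIMAL SEQUENTIAL PROCEDURES WITH FINITE-VALUED OBSERVATIONS}

\bigskip
{\small
This article compares the least average sample number under risk constraints with and without randomization. The observations are independent and identically distributed and take finitely many values, each with positive probability. For two simple hypotheses we obtain a dichotomy. If some nonempty sample has likelihood ratio exactly one, nonrandomized tests are exactly optimal at all small error levels $(\alpha,\beta)$. Otherwise they are strictly suboptimal at all small levels outside a set of Hausdorff dimension zero.

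We also find the size of the loss, assuming that the sample number is averaged over both hypotheses, that $\log\alpha$ and $\log\beta$ are comparable, and that the likelihood ratios satisfy a Diophantine condition which holds for almost all models. At most small levels the loss is $(\alpha^{\eta_2}+\beta^{\eta_1})^{1+o(1)}$, where each $\eta_i$ is an entropy divided by a Kullback--Leibler divergence. The largest loss is determined up to logarithmic factors. The positive half of the dichotomy extends to a Bayes risk constraint with arbitrary priors, if there are finitely many decisions and the fixed-sample Bayes risk is positive and tends to zero.

\smallskip\noindent{\sl Keywords:} sequential analysis, randomized stopping time, elimination of randomization, sequential probability ratio test, average sample number, lower bound
}

\section{\normalsize INTRODUCTION}

Let $X_1,X_2,\dots$ be independent and identically distributed observations with values in a finite set $\mathcal X$, $|\mathcal X|\ge2$. Let $p_\theta(x)=P_\theta(X_1=x)$ be positive and measurable in $\theta\in\Theta$. A finite sample $h=x_1\dots x_n$ is called a {\em word}. Its length is $|h|=n$ and its probability is $f_\theta(h)=\prod_jp_\theta(x_j)$.

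Let $\mathscr D$ be a finite set of decisions. We describe a {\em sequential procedure} $T$ by nonnegative numbers $c(h)$ and $s_d(h)$ such that
\begin{equation}\label{flow}
c(\emptyset)=1,\qquad c(hx)+\sum_{d\in\mathscr D}s_d(hx)=c(h)\quad\text{for all }h\text{ and }x.
\end{equation}
Given the data, $c(h)$ is the probability that sampling goes on beyond $h$, and $s_d(h)$ is the probability that it ends at $h$ with decision $d$. The procedure is {\em nonrandomized} if all these numbers are 0 or 1. Such a procedure may still use the order of the observations.

We study the problem posed by Novikov \cite{Nov}. Let $\pi_1,\pi_2$ be probability measures on $\Theta$, let $\Theta_1,\dots,\Theta_k$ be disjoint measurable subsets of $\Theta$, and let $w(\theta,d)\ge0$ be a $\pi_1$-integrable loss. Put $f(h)=\int f_\theta(h)d\pi_2$. The average sample number and the risks of $T$ are
$$
N(T)=\sum_hc(h)f(h),\qquad W_i(T)=\sum_{h\ne\emptyset}\sum_ds_d(h)\int_{\Theta_i}w(\theta,d)f_\theta(h)d\pi_1 .
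$$
Given a {\em level} $\w=(w_1,\dots,w_k)$ with positive entries, one has to minimize $N(T)$ subject to $W_i(T)\le w_i$ for all $i$. We always assume condition ii) of Corollary 1 in \cite{Nov}, namely
\begin{equation}\label{cons}
\sum_{|h|=n}\min_d\int w(\theta,d)f_\theta(h)d\pi_1\to0,\qquad n\to\infty.
\end{equation}
Let $N^*(\w)$ be the minimum over all procedures, and call the procedures attaining it {\em optimal}. Let $N^\circ(\w)$ be the minimum over nonrandomized procedures. Our subject is the difference
$$
\Delta(\w)=N^\circ(\w)-N^*(\w)\ge0 .
$$

The theorems of \cite{Nov} describe all randomized stopping rules which minimize a Lagrange function. Remark 3 there suggests, by analogy with the Neyman--Pearson lemma, that randomization may be useful for meeting the constraints exactly. We ask how far this solution can be strengthened to one that uses no randomization.

As a particular case, let us test two hypotheses about a coin, with error probabilities at most $\alpha$ and $\beta$. If the probabilities of heads are $0.4$ and $0.6$, the log-likelihood ratio moves on a lattice. The usual nonrandomized sequential probability ratio tests (SPRTs) then have only countably many pairs of error probabilities. Nevertheless, we show that $\Delta(\alpha,\beta)=0$ for {\em all} $\alpha,\beta\le0.16$. If the probabilities are $0.4$ and $0.5$, the values of the likelihood ratio are dense, and the thresholds can be adjusted as finely as one wishes. Yet here $\Delta(\alpha,\beta)>0$ at {\em almost all} small levels.

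What separates the two cases is the existence of a {\em neutral word}, that is, a nonempty word $u$ such that $f_\theta(u)$ does not depend on $\theta$. In the first case ``heads, tails'' is neutral. In the second case no word is.

Dvoretzky, Wald and Wolfowitz \cite{DWW} eliminate randomization when the observations have no atoms, and Feinberg and Piunovskiy \cite{FP} do so for atomless Markov decision processes with several criteria. These results do not apply here, since every finite sample is an atom. For general distributions, Wijsman \cite{Wij} obtains SPRTs with prescribed error probabilities by randomizing at the thresholds. The nearest work on atomic observations that we know is that of Cox and Ob{\l}\'oj \cite{CO}. By counting paths, they show that the laws on $\{-2,0,2\}$ obtainable from a simple symmetric random walk by uniformly integrable nonrandomized stopping form a fractal set which contains intervals. We know of no earlier criterion for $\Delta=0$ at all small levels with atomic observations, and of no earlier lower bound giving the order of $\Delta$.

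Section 2 expresses the excess sample number of a procedure as a sum of nonnegative terms. In Section 3, we construct optimal nonrandomized procedures from a neutral word (Theorem \ref{t1}) and prove the dichotomy for two simple hypotheses (Theorem \ref{t2}). In Section 4, we prove lower bounds for $\Delta$, and matching upper bounds, for two simple hypotheses under a Diophantine condition (Theorem \ref{t3}).

\section{\normalsize REDUCTION TO A LAGRANGE PROBLEM}

This section is classical in substance (see \cite{WW}, \cite{Lor}, \cite{Nov}). We give proofs because we need quantitative statements.

The procedures (\ref{flow}) form a compact convex set in the product topology, and the nonrandomized ones form a closed subset. The functions $N$ and $W_i$ are affine and lower semicontinuous. By (\ref{cons}), every level is met by a fixed-sample procedure. So both $N^*$ and $N^\circ$ are finite and attained. The function $N^*$ is convex and nonincreasing. Hence it is continuous, and at each level we can fix multipliers $\lambda=(\lambda_1,\dots,\lambda_k)\ge0$ such that
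\begin{equation}\label{sub}
N^*(\w')\ge N^*(\w)-\lambda\cdot(\w'-\w)\quad\text{for all levels }\w'.
\end{equation}

Let us put
$$
l_d(h)=\sum_i\lambda_i\int_{\Theta_i}w(\theta,d)f_\theta(h)d\pi_1,\qquad l=\min_dl_d .
$$
Let $V^0=l$ and $V^{j+1}(h)=\min\{l(h),f(h)+\sum_xV^j(hx)\}$. These functions decrease to a limit $V$, which satisfies
$$
V=\min\{l,Q\},\qquad Q(h)=f(h)+\sum_xV(hx).
$$
For a procedure $T$ and $h\neq\emptyset$ define
$$
r(h)=c(h)\bigl(Q(h)-V(h)\bigr)+\sum_ds_d(h)\bigl(l_d(h)-V(h)\bigr)\ge0 .
$$

\begin{lemma}\label{l1}
We have $Q(\emptyset)=N^*(\w)+\lambda\cdot\w$, and for every procedure $T$
\begin{equation}\label{excess}
N(T)-N^*(\w)=\sum_{h\ne\emptyset}r(h)+\sum_i\lambda_i\bigl(w_i-W_i(T)\bigr).
\end{equation}
\end{lemma}

\noindent{\bf Proof.} Let $L(T)=N(T)+\sum_i\lambda_iW_i(T)$ and $u_n=\sum_{|h|=n}c(h)\sum_xV(hx)$. By (\ref{flow}),
$$
u_{n-1}-u_n=\sum_{|h|=n}\Bigl(c(h)f(h)+\sum_ds_d(h)l_d(h)-r(h)\Bigr).
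$$
Also $Q(\emptyset)=1+u_0$, and $0\le u_n\le\sum_{|h|=n+1}l(h)\to0$ by (\ref{cons}). Summing over $n$ gives $L(T)=Q(\emptyset)+\sum_hr(h)$. There is a procedure with $r\equiv0$, so $\min L=Q(\emptyset)$.

Letting $w_i'\downarrow W_i(T)$ in (\ref{sub}) gives $L(T)\ge N^*(\w)+\lambda\cdot\w$ for every $T$. An optimal procedure satisfies the reverse inequality. Both assertions follow. $\Box$

\medskip
Let us now specialize to {\em two simple hypotheses}. Here $\Theta=\mathscr D=\{1,2\}$, $p_1\ne p_2$, and $f=\gamma_1f_1+\gamma_2f_2$ with $\gamma_i=\pi_2(\{i\})$. The risks are the error probabilities
$$
\alpha(T)=\sum_hs_2(h)f_1(h),\qquad \beta(T)=\sum_hs_1(h)f_2(h),
$$
so that $l_2=\lambda_1f_1$ and $l_1=\lambda_2f_2$. We write $\w=(\alpha,\beta)$ and call $e(T)=(\alpha(T),\beta(T))$ the {\em error point} of $T$. Let
$$
y(h)=\frac{f_2(h)}{f_1(h)},\qquad\Gamma=\max_x\max\{y(x),1/y(x)\},\qquad\chi=\sum_x\sqrt{p_1(x)p_2(x)}<1 .
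$$
With $y_j=y(X_1\dots X_j)$, Markov's inequality gives
\begin{equation}\label{tail}
P_1(y_j\ge1/z)\le\sqrt z\,\chi^j,\qquad P_2(y_j\le z)\le\sqrt z\,\chi^j,\qquad z>0.
\end{equation}

For $A<1<B$, an {\em $(A,B)$-test} continues when $A<y<B$, decides 1 when $y<A$, and decides 2 when $y>B$. When $y=A$ it continues or decides 1, and when $y=B$ it continues or decides 2. These last choices may be random and may depend on the whole word.

\begin{lemma}\label{l2}
Let $\alpha,\beta<1/(1+\Gamma)$. There are $A<1<B$ with
\begin{equation}\label{thr}
\frac{1-\beta}{\Gamma\alpha}\le B\le\frac1\alpha,\qquad\frac{1-\alpha}{\Gamma\beta}\le\frac1A\le\frac1\beta,
\end{equation}
such that every optimal test is an $(A,B)$-test with error point $(\alpha,\beta)$. The differences $Q-l_2$ and $Q-l_1$ have the signs of $y-B$ and $A-y$, respectively. Moreover,
\begin{equation}\label{growth}
|Q-l_2|\ge\gamma_2|f_2-Bf_1|,\qquad|Q-l_1|\ge\gamma_1|f_1-f_2/A|,
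\end{equation}
and $\lambda_1\ge\gamma_2B$, $\lambda_2\ge\gamma_1/A$.
\end{lemma}

\noindent{\bf Proof.} A test which always stops after one observation has $1-\beta(T)\le\Gamma\alpha(T)$, so it violates the constraints. An optimal test therefore has $c(x_0)>0$ for some letter $x_0$. By (\ref{excess}), $0<Q(x_0)\le l(x_0)$. Hence $\lambda_1,\lambda_2>0$, and (\ref{excess}) shows that every optimal test has error point $(\alpha,\beta)$.

Induction on $V^j$ shows that $V=f_1v(y)$ and $Q=f_1q(y)$, where $v$ is concave and nondecreasing and
$$
v(z)=\min\{\lambda_1,\lambda_2z,q(z)\},\qquad q(z)=\gamma_1+\gamma_2z+\sum_xp_1(x)v(zy(x)).
$$
We have $q(\infty)>\lambda_1$. This is clear if $\gamma_2>0$. If $\gamma_2=0$, then $v(\infty)=\min\{\lambda_1,1+v(\infty)\}$, whence $q(\infty)=1+\lambda_1$.

A concave nondecreasing function is strictly increasing wherever it is below its supremum. Since $q(y(x_0))\le\lambda_1$, there is a unique $B$ with $q(B)=\lambda_1$. It satisfies $B\ge y(x_0)$, and $Q-l_2$ has the sign of $y-B$. The function $q(z)-\gamma_2z$ is nonnegative and nondecreasing, which gives $\lambda_1\ge\gamma_2B$ and the first inequality in (\ref{growth}). Interchanging the hypotheses gives $A\le y(x_0)$ with the corresponding properties.

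By (\ref{excess}), an optimal test continues at a nonempty word only if $A\le y\le B$, so it terminates under both hypotheses. It decides 2 only if $y\ge B$, and at that moment $y\le\Gamma\max\{B,1\}$. Thus
$$
B\alpha\le1-\beta\le\Gamma\max\{B,1\}\,\alpha .
$$
As $1-\beta>\Gamma\alpha$, we get $B>1$ and the bounds for $B$ in (\ref{thr}). The argument for $A$ is the same. $\Box$

\begin{remark}
In \cite{Nov} only the stopping rule is randomized, while (\ref{flow}) also admits randomized decisions. This affects none of our conclusions. When $\Delta=0$, the minimum over the class of \cite{Nov} lies between two equal numbers. In the setting of our lower bounds, the optimal tests randomize only the stopping, by Lemma \ref{l2}.
\end{remark}

\section{\normalsize OPTIMAL NONRANDOMIZED PROCEDURES}

Suppose that a neutral word occurs at the start of the experiment, where an optimal procedure has to continue anyway. Its occurrence says nothing about $\theta$, so it can serve as a random device at no cost. Using events whose probabilities are free of $\theta$ in this way goes back to von Neumann \cite{vN}. The difficulty is that we need prescribed probabilities exactly, and must obtain them before the data have given any reason to stop.

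The next lemma provides this. For $M=1$ it is known from repeated games (Sorin \cite{Sor}, Fudenberg and Maskin \cite{FM}), and we use the same greedy argument.

\begin{lemma}\label{l3}
Let $G=(G_1,\dots,G_M)$ have independent components with $P(G_j=n)=(1-\rho)\rho^n$, $n\ge0$, where $0<\rho<1$. If $(1-\rho)^M\le1/m$, then every distribution on $m$ points is the distribution of a function of $G$.
\end{lemma}

\noindent{\bf Proof.} List the values of $G$ in order of nonincreasing probability $a_1\ge a_2\ge\dots$. If $g$ is the $n$th value, none of the values $g+g'$ with $g'\ge0$ precedes it, and their total probability is $a_n(1-\rho)^{-M}$. Hence $\sum_{j\ge n}a_j\ge ma_n$.

Call the prescribed probability of a point, less the probability already assigned to it, its deficit. Assign the values of $G$ in turn, each to a point with the largest deficit. Before step $n$ the deficits add up to $\sum_{j\ge n}a_j$, so the largest is at least $a_n$. Thus all deficits stay nonnegative, and their sum tends to zero. $\Box$

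\medskip
The following theorem concerns the general problem of the Introduction.

\begin{theorem}\label{t1}
Let $U$ be a set of neutral words of a common length $\ell$, with total probability $\rho\in(0,1)$, and let $(1-\rho)^M\le1/(k+1)$. Suppose that at the level $\w$
\begin{equation}\label{early}
Q(h)<l(h)\quad\text{for all words with }0\le|h|<M\ell .
\end{equation}
Then $\Delta(\w)=0$.
\end{theorem}

\noindent{\bf Proof.} Cut the data into consecutive blocks of length $\ell$. Let $\sigma$ be the time at which the $M$th block not belonging to $U$ is completed. Each of these $M$ blocks is preceded by a run, possibly empty, of blocks from $U$. Let $\widetilde G$ be the list of these runs, and let $G_1,\dots,G_M$ be the numbers of blocks in them. Let $X'$ be the infinite sequence of observations with these $M$ runs deleted. Under every $P_\theta$, the list $\widetilde G$ is independent of $X'$ and has a distribution free of $\theta$. The vector $G$ is distributed as in Lemma \ref{l3}.

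Let $T$ be optimal. Deleting a neutral word from $h$ divides $Q(h)$ and $l(h)$ by the same positive number. Every word observed before $\sigma$ reduces, by such deletions, to a word of length less than $M\ell$. By (\ref{early}) and (\ref{excess}), $T$ does not stop before $\sigma$.

Realize $T$ by means of auxiliary random variables, and let $\omega$ consist of these variables and $\widetilde G$. For fixed $\omega$, the procedure $T$ is a deterministic rule $S_\omega$ applied to $X'$, and it reads $\tau_\omega(X')\ge M\ell$ terms of $X'$. The sample number of $T$ is $\tau_\omega(X')+\ell\sum_jG_j$.

For a fixed $\omega$, let $T_\omega$ be the procedure which waits until $\sigma$, disregards the runs actually observed, and applies $S_\omega$ to $X'$. Write $F=(N,W_1,\dots,W_k)$. Since $\omega$ is independent of $X'$ and has a distribution free of $\theta$, the vector $F(T)$ is the mean of $F(T_\omega)$ over $\omega$.

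The procedure $T$ minimizes $L=N+\sum_i\lambda_iW_i$. So almost all the vectors $F(T_\omega)$ lie in the $k$-dimensional hyperplane $L=\min L$. In finite dimensions, the mean of an integrable random vector belongs to the convex hull of any set which carries its distribution. By Carath\'eodory's theorem, there are $\omega_0,\dots,\omega_k$ and probabilities $b_0,\dots,b_k$ such that $F(T)=\sum_jb_jF(T_{\omega_j})$.

By Lemma \ref{l3}, there is a function $J=J(G)$ with $P(J=j)=b_j$. It is known at time $\sigma$ and is independent of $X'$. The procedure which waits until $\sigma$ and then applies $S_{\omega_J}$ to $X'$ is nonrandomized, and its vector $F$ equals $F(T)$. $\Box$

\begin{corollary}\label{c1}
Let a neutral word exist.

{\rm i)} Let $k=1$, $\Theta_1=\Theta$, and $\int w(\theta,d)d\pi_1>0$ for all $d$. Then $\Delta(w_1)=0$ for all sufficiently small $w_1$.

{\rm ii)} Let $W_1,\dots,W_k$ be the error probabilities in testing $k\ge2$ distinct simple hypotheses, each having positive $\pi_2$-weight. Fix $K\ge1$. Then $\Delta(\w)=0$ for all sufficiently small $\w$ with $\min_iw_i\ge(\max_iw_i)^K$.
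\end{corollary}

\noindent{\bf Proof.} Let $U$ consist of one neutral word, and fix $M$ as in Theorem \ref{t1}. We check (\ref{early}).

i) Write $l=\lambda\bar l$, where $\bar l>0$ does not depend on $\lambda$. If $\lambda\le\Lambda$, then $N^*\le Q(\emptyset)\le1+\Lambda\bar l(\emptyset)$. An optimal procedure then stops by some time $n=n(\Lambda)$ with $\pi_2$-average probability at least $1/2$. Since $f\le1$, this gives $w_1\ge\frac12\min_{|h|\le n}\bar l(h)$. Therefore $\lambda\to\infty$ as $w_1\to0$.

For any $n>|h|$ we have $Q(h)\le n+\lambda\sum_{|g|=n}\bar l(g)$. By (\ref{cons}), $Q(h)/\lambda\to0$ for each $h$, and (\ref{early}) follows.

ii) Let $t=\log(1/\min_iw_i)$. A fixed-sample maximum likelihood test shows that $N^*(\w/2)=O(t)$. Since $f_i(hg)\le f_i(g)$, the recursion for $V$ gives $Q(h)\le Q(\emptyset)$. By Lemma \ref{l1} and (\ref{sub}), $Q(\emptyset)\le2N^*(\w/2)$. So if (\ref{early}) fails, then $\sum_{i\ne d}\lambda_i=O(t)$ for some $d$.

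By the law of large numbers, there is a fixed word $g$ with $f_d(g)\ge2f_i(g)$ for all $i\ne d$. For its $j$-fold repetition $g^j$, with a suitable $j=O(\log t)$, we get
$$
l_d(g^j)<\pi_2(\{d\})f_d(g^j)\le Q(g^j).
$$
An optimal test thus has $c(g^j)=0$, that is, it surely stops somewhere along $g^j$. Every decision is wrong under some hypothesis, so $\sum_iw_i\ge\min_if_i(g^j)\ge t^{-O(1)}$. This is impossible for large $t$, because $\max_iw_i\le e^{-t/K}$. $\Box$

\begin{remark}
A neutral word exists if an observation can be missing with a known positive probability. It also exists if all $p_\theta$ are permutations of one probability vector: take each letter once. For two coins, it exists exactly when $\log y(\text{heads})/\log y(\text{tails})$ is rational.
\end{remark}

For two simple hypotheses, the assumption of a neutral word cannot be weakened.

\begin{theorem}\label{t2}
Consider two simple hypotheses, with any weights $\gamma_1,\gamma_2\ge0$, $\gamma_1+\gamma_2=1$.

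{\rm i)} Let a neutral word exist, and let $U,\ell,M$ be as in Theorem \ref{t1} with $k=2$. Then $\Delta(\alpha,\beta)=0$ whenever $\alpha,\beta<1/(1+\Gamma^{M\ell})$.

{\rm ii)} Let no neutral word exist. Then the set of levels with $\alpha,\beta<1/(1+\Gamma)$ and $\Delta(\alpha,\beta)=0$ has Hausdorff dimension zero.
\end{theorem}

\noindent{\bf Proof.} i) By (\ref{thr}), both $B$ and $1/A$ exceed $\Gamma^{M\ell-1}$. So $A<y(h)<B$ for $|h|<M\ell$, and Lemma \ref{l2} gives (\ref{early}).

ii) Each value of $y$ is taken by only finitely many words. Indeed, otherwise infinitely many vectors of letter counts would give the same value. By Dickson's lemma, two of them would be comparable coordinatewise. Their difference would be the vector of letter counts of a neutral word.

If $\Delta(\alpha,\beta)=0$, then by Lemma \ref{l2} the level is the error point of a nonrandomized $(A,B)$-test. By the preceding paragraph, such a test has the following form, for some {\em finite} set $S$ of words. It continues if and only if $A<y(h)<B$ or $h\in S$, and on stopping it decides 2 if and only if $y(h)>1$.

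Fix $S$ and an integer $m$, and consider all these tests with $1/m\le A$ and $B\le m$. On words of length at most $n$, the function $y$ takes at most $(n+1)^{|\mathcal X|}$ values. So the number of different behaviours of these tests up to time $n$ is bounded by a polynomial in $n$. By (\ref{tail}), two tests with the same behaviour have error probabilities differing by at most $\sqrt m\,\chi^n$. The error points are thus covered by polynomially many sets of exponentially small diameter, and they form a set of dimension zero. There are only countably many pairs $(S,m)$. $\Box$

\medskip
For the coins $0.4$ and $0.6$, let $U$ consist of the two words with one head and one tail. Then $\rho=0.48$, $\ell=M=2$, $\Gamma=1.5$, and $1/(1+\Gamma^4)>0.16$. For the coins $0.4$ and $0.5$, the likelihood ratios are $5/4$ and $5/6$, and no nonempty product of them equals 1. This proves the claims made in the Introduction.

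\section{\normalsize LOWER BOUNDS FOR NONRANDOMIZED TESTS}

In this section we consider two simple hypotheses and assume that, for some $C_0>0$,
\begin{equation}\label{dio}
\Bigl|\sum_xm_x\log y(x)\Bigr|\ge\Bigl(1+\sum_x|m_x|\Bigr)^{-C_0}\quad\text{for all }m\in\mathbb Z^{\mathcal X}\setminus\{0\}.
\end{equation}

\begin{remark}
By the Borel--Cantelli lemma, (\ref{dio}) holds for almost every vector $(\log y(x))_x$. The map from $(p_1,p_2)$ to this vector is a submersion where $p_1\ne p_2$, so (\ref{dio}) holds for almost every pair of distributions. It also holds whenever the $y(x)$ are multiplicatively independent rational numbers. Indeed, a nonzero integer linear form in fixed logarithms of algebraic numbers is at least $H^{-C}$ in absolute value, where $H\ge2$ bounds the coefficients and $C$ depends only on the logarithms (\cite{Bak}, Theorem 3.1).
\end{remark}

For $\{i,j\}=\{1,2\}$ let us define the positive exponents
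$$
\eta_i=\frac{\sum_xp_i(x)\log(1/p_i(x))}{\sum_xp_i(x)\log(p_i(x)/p_j(x))},\qquad
\kappa_i=\min_{x:\,p_i(x)>p_j(x)}\frac{\log(1/p_i(x))}{\log(p_i(x)/p_j(x))}.
$$

\begin{theorem}\label{t3}
Let (\ref{dio}) hold, let $\gamma_1,\gamma_2>0$, and fix $D\ge3\Gamma^2$. Let $a,b\to0$ with $\log a/\log b$ bounded away from $0$ and $\infty$. Put $R=[a,Da]\times[b,Db]$ and $t=\log(1/(ab))$.

{\rm i)} If $(\alpha,\beta)$ is uniformly distributed on $R$, then
$$
\frac{\log\Delta(\alpha,\beta)}{\log(a^{\eta_2}+b^{\eta_1})}\to1\quad\text{in probability}.
$$

{\rm ii)} There is a constant $C$ such that, for all large $t$,
$$
t^{-C}(a^{\kappa_2}+b^{\kappa_1})\le\sup_R\Delta\le Ct\,(a^{\kappa_2}+b^{\kappa_1}).
$$
\end{theorem}

Roughly, $a^{\eta_2}$ is the $P_2$-probability of one typical sample path ending at the upper threshold, and $a^{\kappa_2}$ is that of the most probable such path. A nonrandomized test cannot split a path. The main point of the proof is that it cannot cheaply make up for this on other paths (Lemma \ref{l4}).

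Below, $t$ is large. Constants $C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the model, on $D$, and on the bounds for $\log a/\log b$. We measure distances and areas in the coordinates $(\alpha/a,\beta/b)$, and write $\|(\alpha,\beta)\|=|\alpha|/a+|\beta|/b$. We consider levels in the larger rectangle $R'=[a/2,Da]\times[b/2,Db]$. For these, $A\asymp b$ and $B\asymp1/a$ by (\ref{thr}).

Let $n=\lceil t^2\rceil$ and $\zeta=\exp(-t^{3/2})$. The number $\zeta$ is eventually smaller than any fixed power of $ab$. By (\ref{tail}), the sample number $\tau$ of any test with thresholds of orders $b$ and $1/a$ satisfies
\begin{equation}\label{long}
\sum_{j\ge n}P_i(\tau>j)\le ab\,\zeta,\qquad i=1,2 .
\end{equation}

Call a word {\em short} if its length is at most $n$, and let $\mathcal Y$ be the set of values of $y$ on short words. Then $|\mathcal Y|\le t^C$. By (\ref{dio}), the value of $y$ determines the letter counts of a word. So all words with $y=z$ have the same length and the same probability under $P_i$. We denote this probability by $f_i[z]$, and their total probability by $P_i[z]\le1$. Again by (\ref{dio}), the logarithms of distinct points of $\mathcal Y$ differ by at least $2\delta$, where $\delta=\frac12(1+2n)^{-C_0}\ge t^{-C}$.

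For a level in $R'$, let $A'$ and $B'$ be points of $\mathcal Y$ nearest to $A$ and $B$ on the logarithmic scale. Repetitions of a single letter show that they are within a factor $\Gamma$ of $A$ and $B$. Every point of $\mathcal Y$ other than $B'$ is at logarithmic distance at least $\delta$ from $B$, and lies on the same side of $B$ as of $B'$. The same is true of $A'$ and $A$.

\begin{lemma}\label{l4}
Let $\w=(\alpha,\beta)\in R'$.

{\rm i)} Every optimal test agrees on short words with an $(A',B')$-test $T'$, and $\|e(T')-\w\|+|N(T')-N^*(\w)|\le C\zeta$.

{\rm ii)} There is a nonrandomized $(A',B')$-test $T'$ with
$$
\|e(T')-\w\|\le t^C\Delta(\w)+C\zeta .
$$
\end{lemma}

\noindent{\bf Proof.} i) On short words, an $(A,B)$-test obeys the rules of an $(A',B')$-test. Extend it by those rules to the longer words and use (\ref{long}).

ii) Let $T$ be a nonrandomized test attaining $N^\circ(\w)$, and write $\Delta=\Delta(\w)$. Let $T'$ be the nonrandomized $(A',B')$-test which, on reaching a word with $y\in\{A',B'\}$, continues exactly when $T$ has $c=1$ at that word. Let $\mathcal H$ be the set of words reached by both tests at which they act differently. No word of $\mathcal H$ extends another.

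At a short word of $\mathcal H$, the test $T$ either decides 2 with $y\le Be^{-\delta}$, or continues with $y\ge Be^{\delta}$, or does one of the two symmetric things at $A$. By (\ref{growth}), in the first two cases we have, respectively,
$$
r\ge l_2-Q\ge\gamma_2(1-e^{-\delta})Bf_1,\qquad r\ge Q-l_2\ge\gamma_2(1-e^{-\delta})f_2 .
$$
So in all four cases $r(h)\ge t^{-C}(f_1(h)+f_2(h))$. By (\ref{excess}), $\sum_hr(h)\le\Delta$. The longer words of $\mathcal H$ are reached by $T'$, so (\ref{long}) applies to them. Hence
$$
m:=\sum_{h\in\mathcal H}\bigl(f_1(h)+f_2(h)\bigr)\le t^C\Delta+2\zeta .
$$

The two tests differ only on the words of $\mathcal H$ and their extensions. These contribute at most $m$ to $B'\alpha(T')$, because $T'$ decides 2 only when $B'f_1\le f_2$. By Lemma \ref{l2}, at every word
$$
Bf_1\le f_2+(l_2-V)/\gamma_2 ,
$$
so they contribute at most $m+\Delta/\gamma_2$ to $B\alpha(T)$. Finally, (\ref{excess}) and $\lambda_1\ge\gamma_2B$ give $0\le B(\alpha-\alpha(T))\le\Delta/\gamma_2$. Together these bounds yield $|\alpha(T')-\alpha|/a\le C(m+\Delta)$. The other error probability is treated in the same way. $\Box$

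\medskip
For an $(A',B')$-test let us define $\xi=(\xi_1,\xi_2)$ by
$$
\xi_1=f_1[A']\sum_{y(h)=A'}c(h),\qquad\xi_2=f_2[B']\sum_{y(h)=B'}c(h).
$$
Then $0\le\xi_1\le P_1[A']$ and $0\le\xi_2\le P_2[B']$. For a nonrandomized test, both sums are integers. The next lemma is a quantitative counterpart of the description in \cite{Wij} of the error points of SPRTs with given thresholds.

\begin{lemma}\label{l5}
For fixed $A',B'$ as above, $e$ and $N$ are affine functions of $\xi$. Any two $(A',B')$-tests $T,\widetilde T$ satisfy
$$
\|e(T)-e(\widetilde T)\|\asymp|\xi-\widetilde\xi|,\qquad|N(T)-N(\widetilde T)|\le Ct\,|\xi-\widetilde\xi| .
$$
For every $T$ there is a nonrandomized $\widetilde T$ with $|\xi-\widetilde\xi|\le2(f_1[A']+f_2[B'])$.
\end{lemma}

\noindent{\bf Proof.} By an {\em excursion} we mean taking one observation and then sampling until $y\notin(A',B')$. At its end we record the provisional decision 1 if $y\le A'$, and 2 if $y\ge B'$. A test consists of an initial excursion and one further excursion each time it continues at $A'$ or $B'$. It takes the last provisional decision.

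An excursion from $A'$ is started with probabilities $\xi_1$ and $A'\xi_1$ under $P_1$ and $P_2$. One from $B'$ is started with probabilities $\xi_2/B'$ and $\xi_2$. Let $\mu_i$ be the $P_i$-probability that an excursion from $B'$ reverses the provisional decision, and let $\nu_i$ be the same for $A'$. Adding up the reversals, we get
$$
\alpha(T)=\alpha_0+\nu_1\xi_1-\frac{\mu_1}{B'}\xi_2,\qquad\beta(T)=\beta_0-A'\nu_2\xi_1+\mu_2\xi_2,
$$
where $\alpha_0,\beta_0$ refer to the initial excursion.

The maximal inequality for the likelihood ratio martingale gives $\nu_1,\mu_2\le A'/B'$. It also gives $\mu_1\ge p_1(x)(1-y(x))$ for any letter with $y(x)<1$, since after this letter the $P_1$-probability of returning to $[B',\infty)$ is at most $y(x)$. Similarly, $\nu_2$ is bounded below. Thus $\mu_1/(aB')\asymp1$ and $A'\nu_2/b\asymp1$, while $\nu_1/a$ and $\mu_2/b$ tend to zero. This proves the assertion about $e$. By (\ref{tail}), each excursion has mean length $O(t)$ under both hypotheses, which proves the assertion about $N$.

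For the last assertion, suppose by symmetry that the words with $y=A'$ are no longer than those with $y=B'$. Then the set of words with $y=A'$ that are reached is the same for all $(A',B')$-tests. Continue at a suitable number of them, so that $|\widetilde\xi_1-\xi_1|\le f_1[A']$. The $P_2$-probability of reaching the value $B'$ is an affine function of $\xi_1$, with slope between 0 and $A'<1$. It is at least $\xi_2$ for $T$, so it is at least $\xi_2-f_1[A']$ for $\widetilde T$. Continuing at a suitable number of the reached words with $y=B'$, we get $|\widetilde\xi_2-\xi_2|\le f_1[A']+f_2[B']$. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{t3}.}

{\em Step 1. A general upper bound.} Let $C_1$ be a large constant, let $\zeta\le\varepsilon\le1/(2C_1)$, and let $\w\in R$. Put $\w'=(1-C_1\varepsilon)\w\in R'$, and let $A',B'$ belong to the level $\w'$. We claim that
\begin{equation}\label{upper}
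f_1[A']+f_2[B']\le\varepsilon\quad\text{implies}\quad\Delta(\w)\le Ct\varepsilon .
\end{equation}
Indeed, Lemmas \ref{l4} i) and \ref{l5} give a nonrandomized test with error point within $C\varepsilon$ of $\w'$ and with $N\le N^*(\w')+Ct\varepsilon$. Here $C$ does not depend on $C_1$, so for large $C_1$ this test meets the level $\w$. By convexity, $N^*(\w')-N^*(\w)\le2C_1\varepsilon N^*(\w/2)$. A fixed-sample test shows that $N^*(\w/2)=O(t)$, and (\ref{upper}) follows.

{\em Step 2. Proof of} ii). Every letter satisfies $p_2(x)\le y(x)^{-\kappa_2}$. Hence $f_2[B']\le(B')^{-\kappa_2}=O(a^{\kappa_2})$, and similarly $f_1[A']=O(b^{\kappa_1})$. The upper bound follows from (\ref{upper}).

For the lower bound, take a letter attaining the minimum in $\kappa_2$. Since $D\ge3\Gamma^2$, some repetition $h_*$ of this letter satisfies
$$
\frac1{Da}<y(h_*)<\frac1{2\Gamma a}.
$$
This word is short, no other word has the same value of $y$, and $f_2(h_*)\asymp a^{\kappa_2}$.

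Consider the levels $(\alpha,b)$ with $a\le\alpha\le Da$. By (\ref{thr}), optimal tests have $c(h_*)=1$ at $\alpha=a$ and $c(h_*)=0$ at $\alpha=Da$. The set of $\alpha$ for which some optimal test has $c(h_*)\ge1/2$ is closed, by compactness, lower semicontinuity and the continuity of $N^*$. So is the corresponding set for $c(h_*)\le1/2$. These two nonempty closed sets cover the interval, so they have a common point $\alpha$. Taking a convex combination, we find an optimal test at $(\alpha,b)$ with $c(h_*)=1/2$. This forces $B=y(h_*)$, and so $B'=B$.

At this level, the test of Lemma \ref{l4} i) has $\xi_2=f_2(h_*)/2$. The test of Lemma \ref{l4} ii) has $\xi_2\in\{0,f_2(h_*)\}$. By Lemma \ref{l5},
$$
f_2(h_*)\le t^C\Delta(\alpha,b)+C\zeta .
$$
Thus $\sup_R\Delta\ge t^{-C}a^{\kappa_2}$. Interchanging the hypotheses gives $\sup_R\Delta\ge t^{-C}b^{\kappa_1}$.

{\em Step 3. Most levels have typical thresholds.} Let $\mathcal A$ and $\mathcal B$ be the sets of values taken by $A'$ and $B'$ as the level runs over $R'$. Fix $\epsilon\in(0,1)$. Call $B'\in\mathcal B$ {\em typical} if
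$$
a^{(1+\epsilon)\eta_2}\le f_2[B']\le a^{(1-\epsilon)\eta_2}.
$$
Define typical $A'\in\mathcal A$ in the same way, using $f_1$, $b$ and $\eta_1$.

Let $Z$ be the number of $j$ with $y_j\in\mathcal B$, so that $E_2Z=\sum_{B'\in\mathcal B}P_2[B']$. The ratio of any two points of $\mathcal B$ is bounded. By (\ref{tail}), after the first visit to $\mathcal B$, a visit $j$ steps later has conditional probability at most $C\chi^j$. Hence $E_2Z^2\le C$.

By the strong law of large numbers,
$$
\frac{-\log f_2(X_1\dots X_j)}{\log y_j}\to\eta_2\quad P_2\text{-almost surely}.
$$
At a visit to $\mathcal B$ we have $\log y_j=\log(1/a)+O(1)$, and therefore $j\ge t/C$. So the $P_2$-probability of ever visiting an atypical point of $\mathcal B$ tends to zero. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{typ}
\sum_{B'\in\mathcal B}P_2[B']\le C,\qquad\sum_{B'\text{ atypical}}P_2[B']\to0 .
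\end{equation}
The same holds for $\mathcal A$ and $P_1$.

By Lemmas \ref{l4} i) and \ref{l5}, the levels with a given pair $(A',B')$ lie within $C\zeta$ of a parallelogram with sides $O(P_1[A'])$ and $O(P_2[B'])$. They are thus contained in a set of area at most $C(P_1[A']P_2[B']+\zeta)$. There are at most $t^C$ pairs. By (\ref{typ}), both $A'$ and $B'$ are typical for all levels in $R'$ outside a set of area $o(1)$.

{\em Step 4. Proof of} i). Apply (\ref{upper}) with $\varepsilon=a^{(1-\epsilon)\eta_2}+b^{(1-\epsilon)\eta_1}$. The map $\w\mapsto\w'$ changes areas by a factor tending to 1. So, by Step 3, $\Delta\le Ct\varepsilon$ on $R$ outside a set of area $o(1)$.

For the lower bound, let $B'$ be typical. For a nonrandomized $(A',B')$-test, $\xi_2$ is an integer multiple of $f_2[B']$ in $[0,1]$. By Lemma \ref{l5}, the error points of these tests lie on at most $2a^{-(1+\epsilon)\eta_2}$ segments of bounded length. Suppose that a level with this pair $(A',B')$ has $\Delta\le a^{(1+2\epsilon)\eta_2}$. By Lemma \ref{l4} ii), it is within $t^Ca^{(1+2\epsilon)\eta_2}$ of one of the segments. Summing over all pairs with $B'$ typical, we see that such levels lie in a set of area at most $t^Ca^{\epsilon\eta_2}=o(1)$.

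The same argument applies with the hypotheses interchanged. Thus, on $R$ outside a set of area $o(1)$,
$$
\max\{a^{\eta_2},b^{\eta_1}\}^{1+2\epsilon}\le\Delta\le Ct\max\{a^{\eta_2},b^{\eta_1}\}^{1-\epsilon}.
$$
The area of $R$ is $(D-1)^2$, and $\epsilon$ is arbitrary. $\Box$

\begin{remark}
Let $a=b$. For the coins $0.1$ and $0.8$, the ratios $8$ and $2/9$ are multiplicatively independent, so Theorem \ref{t3} applies. The exponent of $a$ is $\min_i\eta_i\approx0.28$ at most levels and $\min_i\kappa_i\approx0.07$ at the worst ones. For the coins $0.4$ and $0.5$ these exponents are about $33$ and $2.8$. In that case randomization is needed at almost every small level, but it saves very little.
\end{remark}

\begin{remark}
We have proved that a neutral word is necessary only for two simple hypotheses. If there is no neutral word and (\ref{dio}) fails, Theorem \ref{t2} still gives $\Delta>0$ at almost all small levels, but we do not determine the order of $\Delta$.
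\end{remark}

\end{document}
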